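# Sharp Guarantees for One-Climb Task Offloading in Mobile-Edge Computing with Inter-user Task Dependency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the one-climb policy, each wireless device (WD) moves its sequence of tasks to the edge server at most once. Yan, Bi, Zhang and Tao proved that this policy minimizes the weighted sum of energy and delay when the server is faster than the WDs' peak frequency and the inter-user dependency is a star. We keep their cost model (task chains, known channels, no resource contention) and determine what happens without these two hypotheses.

For every acyclic inter-user dependency, the policy is optimal once the server frequency $f_c$ reaches an explicit threshold $F$, which lies strictly below the peak frequency. Below the threshold it loses a factor of at most $F/f_c$. Both the threshold and the factor are best possible in the worst case over call graphs. For stars, the policy loses less than 8.7% at every server speed. We find the exact worst-case factor, over stars of all sizes, for every speed ratio. Its maximum is $1.0865\ldots$.

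For stars with any number of WDs, we also compute the best one-climb solution to relative error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. For arbitrary dependency with at most $M$ tasks per WD, the approximation threshold is exactly $M+1$, where the lower bound assumes the Unique Games Conjecture.

## I. Introduction

In mobile-edge computing (MEC), a wireless device (WD) can hand tasks to a server at the access point (AP). This saves computing energy but requires transmissions. When tasks depend on each other, their locations must be chosen together with the CPU frequencies and transmit powers, and there are exponentially many choices of locations.

The main structural tool for this problem is the one-climb policy. Zhang, Wen and Wu [2] established it for one WD with a chain of tasks, and Ji et al. [3] gave a version for uncertain channels. For one WD with a general call graph, Yan, Bi and Zhang [4] used it along each path as a heuristic. In related models, approximation schemes are known for tree-like graphs [5], and chain scheduling under a deadline is weakly NP-hard [6].

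The closest work to ours is by Yan, Bi, Zhang and Tao [1], who let one task of one WD depend on the final outputs of all the other WDs. Their main theorem [1, Theorem 1 and Lemma 5.2] says that the one-climb policy is optimal for this star if the server frequency $f_c$ exceeds the local peak frequency $f_{peak}$. The number of one-climb decisions is still exponential in the number of WDs. They search it by Gibbs sampling, without a polynomial time bound. A similar master–slave dependency was later studied with mobility [7].

To our knowledge, earlier work neither identifies the range in which the policy is optimal under inter-user dependency nor bounds its loss outside that range. We do both. As in [1], each WD runs a chain of tasks, channels are known in advance, and there is no contention for resources. Our contributions are the following.

- **Arbitrary dependency (Theorem 1).** The policy is optimal for every acyclic dependency when $f_c\ge F$, for an explicit $F<f_{peak}$. Otherwise it loses a factor of at most $F/f_c$. In the worst case over call graphs this is exact, even if any fixed number of climbs is allowed.
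- **Arbitrary server speed (Theorem 2).** On a class of graphs containing the stars of [1], the loss factor is at most $1.0865\ldots$. We determine its exact supremum for each value of $f_{peak}/f_c$. The supremum is approached by stars with many WDs.
- **Global optimization (Theorems 3 and 4).** Suppose that boundedly many tasks receive inter-user messages and each WD sends boundedly many, as in [1]. Then the best one-climb solution can be computed in time polynomial in the input length and the number of digits of accuracy. Below the threshold, optimizing over all solutions to that accuracy can be NP-hard with only two WDs.
- **Approximability (Theorem 5).** For arbitrary dependency and at most $M$ tasks per WD, we approximate the optimum within $M+1+\varepsilon$. Under the Unique Games Conjecture, $M+1-\varepsilon$ is NP-hard.

The exchange of local tasks for offloaded ones in Theorem 1 comes from [1], [2]. We analyze it differently, by pricing critical paths. Stretching a schedule by a random factor, used in Theorem 2, is a known scheduling technique [8]. The algorithm in Theorem 5 follows the threshold-rounding approach to time-cost tradeoffs [9].

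Section II gives the model, and Section III treats resource allocation. Section IV proves the two structural theorems, and Section V studies complexity. Section VI evaluates the bounds, and Section VII concludes.

## II. System Model and Problem Formulation

There are $J$ WDs. WD $j$ has a chain of $M_j$ tasks between an entry node and an exit node. These two nodes are local and have no workload. Task $v$ needs $L_v\ge0$ cycles. We write $a_v=1$ if it is offloaded and $a_v=0$ if it is local.

### A. Local Computing

A local task run at frequency $f_v\in(0,f_{peak}]$ takes time $L_v/f_v$ and uses energy $\kappa L_vf_v^2$.

### B. Edge Computing

An offloaded task takes time $L_v/f_c$ and costs its WD no computing energy.

Each arc $e$ of the call graph carries $O_e\ge0$ bits and has uplink and downlink gains $h_e,g_e>0$. It is *empty* if $O_e=0$. With bandwidth $W$, noise power $\sigma^2$ and AP power $P_0$, an upload at power $p_e\in(0,P_{peak}]$ and a download take
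$$\tau_e^u=\frac{O_e}{W\log_2(1+p_eh_e/\sigma^2)},\qquad \tau_e^d=\frac{O_e}{W\log_2(1+P_0g_e/\sigma^2)}.$$
An upload costs the sending WD energy $p_e\tau_e^u$. A chain arc $(v,v')$ needs an upload if $(a_v,a_{v'})=(0,1)$, and a download if $(a_v,a_{v'})=(1,0)$.

### C. Task Dependency Model

A *message* is an arc $(v,v')$ from a task of one WD to a task of another. We allow any set of messages that leaves the call graph acyclic. A task that receives a message is a *joint task*.

Messages pass through the AP, as in the four cases of [1, Section II-C]. Thus a message needs an upload if $a_v=0$, followed by a download if $a_{v'}=0$. Different transmissions, and tasks of different WDs, do not contend for resources.

Two classes of call graphs are of special interest.

- In a *star*, there is one joint task. The only messages go to it, one from the last task of each other WD. This is the dependency in [1].
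- In a *single-hop* graph, each WD is a sender or a receiver. A *sender* receives no messages and sends only from its last task. A *receiver* sends no messages and has one joint task. Every star is single-hop.

### D. Problem Formulation

Let $E_j$ be the energy used by WD $j$. Its completion time $T_j$ is the length of a longest path from an entry node to its exit, counting computing and transmission times. We minimize the energy-time cost (ETC):
$$\text{(P1)}\qquad \min_{\mathbf a,\mathbf f,\mathbf p}\ \eta=\sum_{j=1}^J\left(\beta_j^EE_j+\beta_j^TT_j\right).$$
Here $\beta_j^E>0$ and $\beta_j^T\ge0$. To exclude infinitely slow execution, we assume that every task has a path to the exit of a WD with positive time weight.

A *climb* is a maximal run of consecutive offloaded tasks of one WD. Let $\eta^*$ be the optimum of (P1), and let $\eta^{(q)}$ be the optimum when each WD has at most $q$ climbs. A solution with at most one climb per WD is *one-climb*. Ratios are taken over instances with $\eta^*>0$. In algorithmic statements, inputs are rational numbers in binary and $0<\varepsilon<1$.

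***Remark 1:*** Our lower bounds use the following device. Consider a one-bit transmission on an arc between two tasks. If its gain is small enough, any solution that uses it costs more than twice the solution that offloads every task. We then call it *prohibitive*. Gains of polynomial bit length suffice. A message whose upload and download are both prohibitive *pins* its two end tasks to the server.

## III. Resource Allocation under a Fixed Offloading Decision

Convexity for a fixed decision was observed in [1]. We need it in the following form.

***Proposition 3.1:*** For fixed $\mathbf a$, the minimum ETC is attained. An allocation within a factor $1+\varepsilon$ of it can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.

*Proof:* See Appendix A. ∎

Suppose that a unit of time has price $\lambda>0$. An offloaded cycle then costs $\lambda/f_c$. Define the *break-even frequency* $F_j(\lambda)$ of WD $j$ by
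$$\frac{\lambda}{F_j(\lambda)}=\min_{0<f\le f_{peak}}\left(\beta_j^E\kappa f^2+\frac\lambda f\right).\tag{1}$$

***Proposition 3.2:*** The function $F_j$ is nondecreasing, and $F_j(\lambda)<f_{peak}$. With $\hat f=(\lambda/(2\kappa\beta_j^E))^{1/3}$,
$$F_j(\lambda)=\begin{cases}\tfrac23\hat f,&\hat f\le f_{peak},\\[2pt] f_{peak}\big/\big(1+\beta_j^E\kappa f_{peak}^3/\lambda\big),&\text{otherwise.}\end{cases}$$

*Proof:* Dividing (1) by $\lambda$ gives the first two claims. The minimizer in (1) is $\min\{\hat f,f_{peak}\}$, which gives the formula. ∎

When $f_c<f_{peak}$, a WD may save energy by mixing fast local tasks with slow offloaded ones. To bound the saving, put
$$\omega(z)=\frac{z-1}{z^3},\qquad \zeta=\min\left\{\frac{f_{peak}}{f_c},\frac32\right\},\qquad K=\frac1{\omega(\zeta)}.\tag{2}$$
Since $\omega'(z)=(3-2z)/z^4$, the maximum of $\omega$ on $(0,f_{peak}/f_c]$ is $1/K$.

***Lemma 3.1:*** Let $f_c<f_{peak}$. Suppose that a set of tasks has total workload $L>0$, total computing time $\tau$ and local computing energy $E$. If $s=L/(f_c\tau)>1$, then $sf_c\le f_{peak}$ and
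$$E\ge\kappa L(sf_c)^2\,K\,\omega(\min\{s,\zeta\}).\tag{3}$$

*Proof:* Let task $v$ run at speed $z_vf_c$, where $z_v=1$ if it is offloaded. Put $y_v=z_v^2$ for local tasks and $y_v=0$ otherwise. Then
$$\sum_vL_v/z_v=L/s,\qquad E=\kappa f_c^2\sum_vL_vy_v.$$
Some task has $z_v\ge s>1$. It is local, so $sf_c\le f_{peak}$.

Suppose $s\le\zeta$. Every task satisfies $y_v\ge K(1-1/z_v)$. For an offloaded task both sides vanish, and for a local task this is $\omega(z_v)\le1/K$. Summing with weights $L_v$ gives $E\ge\kappa f_c^2LK(1-1/s)$, which is (3).

Suppose $s>\zeta$. Then $\zeta=3/2$, and every task satisfies $y_v\ge3s^2-2s^3/z_v$. For an offloaded task the right side is negative. For a local task this is the AM–GM inequality for $z_v^2$, $s^3/z_v$ and $s^3/z_v$. Summing gives $E\ge\kappa f_c^2Ls^2$, which is again (3). ∎

## IV. Optimization of the Offloading Decision

### A. One-climb Policy under Arbitrary Dependency

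Let $\Lambda_j$ be the total time weight of the WDs whose exits can be reached from a task of WD $j$. It is at most $\Lambda=\sum_i\beta_i^T$. Define
$$F=\max_jF_j(\Lambda_j),\qquad \gamma=\max\{1,F/f_c\}.$$

***Theorem 1 (sharp one-climb threshold):***

(a) Every instance satisfies $\eta^{(1)}\le\gamma\eta^*$. In particular, if $f_c\ge F$, some optimal solution is one-climb. If in addition no chain arc is empty, every optimal solution is one-climb.

(b) Fix $J\ge2$, positive weights, $\kappa$, $f_{peak}$, $f_c$ and an integer $q\ge1$. Over all call graphs, workloads, data sizes and gains,
$$\sup\frac{\eta^{(q)}}{\eta^*}=\max\left\{1,\ \max_j\frac{F_j(\Lambda)}{f_c}\right\}.$$

*Proof:* (a) To *fill* a WD means to offload all tasks between its first and last offloaded tasks. All remaining frequencies and powers are kept. Filling creates no transmission. On the chain, only the first upload and the last download survive. On a message, offloading an end task can only cancel a transmission.

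Take any solution and fill every WD. For each $i$, choose a longest path $P_i$ to the exit of WD $i$ *in the filled solution*. Give each node or arc $x$ the price
$$\lambda_x=\sum_{i:\,x\in P_i}\beta_i^T.$$
Let $\tau_x$ be the duration of $x$, and let $c_x$ be its energy multiplied by the energy weight of the WD that pays it. Tildes denote values after filling. Then
$$\tilde\eta=\sum_x(\tilde c_x+\lambda_x\tilde\tau_x),\qquad \eta\ge\sum_x(c_x+\lambda_x\tau_x).\tag{4}$$

Only the terms of moved tasks can increase. A moved task $v$ of WD $j$ has $\lambda_v\le\Lambda_j$. If $\lambda_v=0$, its new term is zero. Otherwise Proposition 3.2 and (1) give
$$\frac{\lambda_vL_v}{f_c}\le\frac{F_j(\Lambda_j)}{f_c}\cdot\frac{\lambda_vL_v}{F_j(\lambda_v)}\le\frac{F_j(\Lambda_j)}{f_c}\,(c_v+\lambda_v\tau_v).\tag{5}$$
Hence $\tilde\eta\le\gamma\eta$.

Now let $\gamma=1$ and let no chain arc be empty. If some WD has two climbs, filling cancels an upload of positive energy. One term in (4) then decreases strictly, so the original solution was not optimal.

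(b) The upper bound follows from (a), since $\Lambda_j\le\Lambda$. For the lower bound, let WD 1 maximize $F_j(\Lambda)$. We may assume $F_1(\Lambda)>f_c$.

Give WD 1 a chain of $2n+1$ tasks, where $n\ge q$. Its even tasks have workload 1, and its odd tasks have workload 0. Every other WD has one task, of workload 0. All chain arcs are empty. Each odd task of WD 1 sends a pinning message to every other WD.

With the pinned tasks offloaded, every $T_j$ equals the total computing time of WD 1. An even task therefore costs $\Lambda/f_c$ if offloaded, and $\Lambda/F_1(\Lambda)$ if run locally at the best frequency. The optimum keeps all $n$ even tasks local. With at most $q$ climbs, at most $q-1$ of them are local. Thus
$$\frac{\eta^{(q)}}{\eta^*}\ge\frac{n-q+1}{n}\cdot\frac{F_1(\Lambda)}{f_c},$$
and we let $n\to\infty$. ∎

Since $F<f_{peak}$, part (a) contains [1, Theorem 1 and Lemma 5.2]. The same proof shows that filling only WD $j$ does not increase the ETC when $F_j(\Lambda_j)\le f_c$. We use this below.

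### B. One-climb Policy at Any Server Speed

The factor in Theorem 1 is unbounded as $f_c\to0$. For the dependency of [1], however, the loss stays small at every speed.

Let $f_c<f_{peak}$, take $\zeta$ and $K$ from (2), and put $\psi(z)=3\ln z-2(z-1)$. We have $\psi(1)=\omega(1)=0$, and $\psi'>\omega'>0$ on $(1,3/2)$. Hence there is a unique $u\in(1,\zeta)$ with $\psi(u)=1/K$. Define
$$\rho(\zeta)=\frac{u}{K\,[\,3(u-1)-2u\ln u\,]}.\tag{6}$$

***Theorem 2 (exact loss on single-hop graphs):*** Let $f_c<f_{peak}$.

(a) Every single-hop instance satisfies $\eta^{(1)}\le\rho(\zeta)\,\eta^*$. The function $\rho$ is increasing and tends to 1 as $\zeta\downarrow1$. Its maximum is $\rho(3/2)=1.0865\ldots$.

(b) For every ratio $f_{peak}/f_c>1$, there are star instances with $\beta_j^E+\beta_j^T=1$ for all $j$ whose ratio $\eta^{(1)}/\eta^*$ is arbitrarily close to $\rho(\zeta)$. The number of WDs in these instances is not bounded.

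*Proof:* Part (b) is proved in Appendix B. For (a), write $\rho=\rho(\zeta)$ and draw a single stretch factor $\theta\in[1,u]$ with density
$$\pi(\theta)=\rho K\,\frac{3-2\theta}{\theta^2}.$$
By (6), this density integrates to 1. Since $\theta\pi(\theta)=\rho K\psi'(\theta)$ and $\theta^{-2}\pi(\theta)=\rho K\omega'(\theta)$,
$$\mathbb E[\theta]=\rho,\qquad \mathbb E\big[\theta^{-2}\mathbf 1_{\theta<s}\big]=\rho K\omega(\min\{s,u\})\quad(s\ge1).\tag{7}$$
Thus $\rho$ is the mean of a fixed positive weight function normalized on $[1,u]$. It lies in $(1,u)$ and increases with $u$, which increases with $\zeta$. This proves the stated properties of $\rho$.

We now convert an optimal solution into a random one-climb solution. Call the last task of a sender, or the joint task of a receiver, its *port*.

*Step 1: we may assume that no local port lies between two offloaded tasks of its WD.* This is automatic for a sender. Suppose that it fails for a receiver $j$, and note that $\Lambda_j=\beta_j^T>0$.

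If $F_j(\beta_j^T)\le f_c$, fill WD $j$. Otherwise, run all tasks after the port locally, at the minimizer of (1) for $\lambda=\beta_j^T$. These tasks lie on every path from an entry to the exit of WD $j$, and on no path to another exit. Their time therefore has price exactly $\beta_j^T$. No cycle becomes more expensive, and the transmissions after the port disappear. In both cases the ETC does not increase.

*Step 2: blocks.* For each WD that offloads, choose one climb as its *anchor*. If the port is offloaded, choose the climb containing it. Form two possibly empty *blocks*:

- the tasks from the first offloaded task up to, but excluding, the anchor;
- the tasks after the anchor, up to and including the last offloaded task.

By Step 1, neither block contains the port.

Suppose that each block is made entirely local or entirely offloaded. The WD then has one climb. It starts where the first climb or the anchor started, and ends where the anchor or the last climb ended. So every transmission it needs was already present, and we keep its power.

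*Step 3: the choice for each block.* Consider a block with workload $L$, computing time $\tau$ and computing energy $E$. Put $s=L/(f_c\tau)$, or $s=0$ if $L=0$.

- If $s\le\theta$, offload the block. It takes time at most $\theta\tau$ and uses no computing energy.
- If $s>\theta$, run it locally at frequency $sf_c/\theta$, which Lemma 3.1 shows is feasible. It takes time $\theta\tau$ and uses energy $\kappa L(sf_c)^2\theta^{-2}$.

If $s\le1$, the new energy is zero. If $s>1$, then (7) and (3) bound its expectation by
$$\kappa L(sf_c)^2\rho K\omega(\min\{s,u\})\le\rho E.$$

No message starts or ends inside a block, so a path from an entry to an exit contains all of a block or none of it. Each $T_j$ therefore grows by a factor of at most $\theta$, whose mean is $\rho$. All other energy terms are unchanged or removed. The expected ETC is at most $\rho\eta^*$, so some value of $\theta$ gives the required solution. ∎

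## V. Complexity of the Multiuser Scenario

### A. A Polynomial-time Algorithm

WD $j$ has $1+M_j(M_j+1)/2$ one-climb decisions. For fixed $J$, enumeration as in [1] and Proposition 3.1 give a polynomial algorithm. The next theorem allows $J$ to grow.

***Theorem 3:*** Fix $r$. Suppose that there are at most $r$ joint tasks and that each WD sends at most $r$ messages. For any number of WDs, a one-climb solution of ETC at most $(1+\varepsilon)\eta^{(1)}$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.

*Proof:* See Appendix C. ∎

Stars have $r=1$. Hence the multiuser problem of [1] is solved globally, to relative error $\varepsilon$, whenever $f_c\ge F$. For a star with a slower server, the same algorithm is within a factor $(1+\varepsilon)\min\{\gamma,\rho(\zeta)\}$ of the optimum. The algorithm uses real quantifier elimination, and we make no claim about its practical speed.

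### B. Hardness below the Threshold

***Theorem 4:*** Fix positive rational weights and hardware parameters, and consider either of the following classes:

(i) two-user stars with receiver WD 2, where $f_c<F_2(\beta_2^T)$;

(ii) all call graphs on a fixed number $J\ge2$ of WDs, where $f_c<\max_jF_j(\Lambda)$.

For every $q$, the class contains an instance in which every optimal solution has more than $q$ climbs at one WD. Unless P = NP, no algorithm finds a $(1+\varepsilon)$-optimal solution on the class in time polynomial in the input length and $\log(1/\varepsilon)$.

*Proof:* See Appendix D. ∎

For fixed $J\ge2$ and fixed parameters, $\max_jF_j(\Lambda)$ is therefore the boundary both for the one-climb property and for efficient high-accuracy optimization.

### C. Approximability under Arbitrary Dependency

***Theorem 5:*** Fix $M\ge1$ and $\varepsilon>0$. Consider arbitrary acyclic dependencies with at most $M$ tasks per WD.

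(a) A solution of ETC at most $(M+1+\varepsilon)\eta^*$ can be found in polynomial time. It can be taken to be one-climb if $f_c\ge F$.

(b) Assuming the Unique Games Conjecture, finding a solution of ETC at most $(M+1-\varepsilon)\eta^*$ is NP-hard. This holds even if $f_c>f_{peak}$ and $\beta_j^E+\beta_j^T=1$ for all $j$.

*Proof:* See Appendix E. ∎

***Remark 2:*** The conjecture is used only for the hardness of vertex cover in $(M+1)$-uniform hypergraphs [13]. The preprint [14] gives that hardness unconditionally for $M\ge3$, and a proof of the conjecture is announced in [15].

## VI. Numerical Results

The following values are evaluations of (6). They are worst-case bounds for single-hop graphs, not simulation results.

| $f_{peak}/f_c$ | $u$ | Supremum of $\eta^{(1)}/\eta^*$ |
|---|---|---|
| at most 1 | – | 1 |
| 1.1 | 1.086 | 1.040 |
| 1.25 | 1.165 | 1.073 |
| at least 1.5 | 1.202 | 1.087 |

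For the threshold, take $\kappa=10^{-26}$ as in [1], and $\beta_j^E=\Lambda_j=1/2$. With the peak frequency $10^8$ cycles/s used there, $F_j\approx0.99f_{peak}$. For every peak frequency above $3.7\times10^8$ cycles/s, $F_j$ stays at about $2.46\times10^8$ cycles/s. A 1 GHz device with these weights thus needs only one climb even when the server runs at a quarter of its peak speed.

## VII. Conclusions and Future Works

For task chains without resource contention, we found the server speed at which the one-climb policy becomes optimal under every acyclic inter-user dependency. We also found its exact worst-case loss with slower servers, for general graphs and for stars. The multiuser star problem of [1] can be solved to high accuracy in polynomial time.

Open questions include the exact loss for stars with a given number of WDs, and the approximability of general dependencies in which only final outputs are shared. Contention for the server and causal channel knowledge also lie outside our results.

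## Appendix A: Proof of Proposition 3.1

Use as variables the durations of the local tasks and uploads of positive size. If there are none, there is nothing to optimize. Each energy is convex and decreasing in its duration [1, Section II], and each $T_j$ is a maximum of affine functions. Hence the ETC is convex.

Let $\beta_{\min}$ be the least positive time weight, and let $U$ be the ETC at peak frequencies and powers. By the path assumption of Section II-D, $\eta\ge\beta_{\min}\tau$ for each variable duration $\tau$. We may therefore restrict each duration to lie between its peak-speed value and $2U/\beta_{\min}$. This box is compact, so the minimum is attained.

The logarithms of the box endpoints, of a Lipschitz constant on the box, and of the resulting lower bound on $\eta$ are polynomially bounded in absolute value. The objective can be evaluated to any precision in polynomial time. The ellipsoid method [10] gives the claim. ∎

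## Appendix B: Proof of Theorem 2(b)

Take $f_c=1$. The receiver has one task of workload 0 and weights $\beta^E=\beta^T=1/2$. Every sender has $\beta^E=1$ and $\beta^T=0$. All messages are pinning, and chain arcs are empty unless stated otherwise. One sender, the *timer*, has a single task of workload 1.

For $s\in(1,u]$, a sender of *type* $s$ has three tasks, with workloads
$$A=\frac{\zeta-s}{\zeta-1},\qquad B=\frac{\zeta(s-1)}{\zeta-1},\qquad 0.$$
Thus $A+B=s$ and $A+B/\zeta=1$. The arc between its first two tasks carries one bit. Its upload is prohibitive, and its download takes time $\delta$.

Let $G(s)=s^2(u-s)$, which decreases on $[1,u]$ because $u<3/2$. Put $s_i=1+i(u-1)/N$ for $0\le i\le N$. For each $i\ge1$, include
$$n_i=\left\lceil\frac{G(s_{i-1})-G(s_i)}{2\kappa s_i^3}\right\rceil$$
senders of type $s_i$.

*One-climb solutions.* A best one-climb solution uses no prohibitive transmission. A sender of type $s$ therefore offloads either all three tasks or only the third. Let $t$ be the receiver's completion time. The timer forces $t\ge1$.

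If $t\ge u$, the ETC is at least $u/2$. Otherwise $s_{i-1}\le t<s_i$ for some $i$. Each sender of type $s_l$ with $l\ge i$ must then compute workload $s_l$ locally within time $t$. By convexity, this uses energy at least $\kappa s_l^3/t^2$. Since $G(u)=0$, the ETC is at least
$$\frac t2+\frac{G(s_{i-1})}{2t^2}\ge\frac t2+\frac{G(t)}{2t^2}=\frac u2.$$
Hence $\eta^{(1)}\ge u/2$.

*A solution with two climbs.* Run the second task of each typed sender locally at frequency $\zeta$, and offload all other tasks. A sender of type $s$ finishes at time $1+\delta$ and uses energy $\kappa B\zeta^2=\kappa K(s-1)$. Therefore
$$2\eta^*\le1+\delta+2\kappa K\sum_in_i(s_i-1).$$
Let $\delta,\kappa\to0$, and then $N\to\infty$. Integration by parts and (7) show that the right side tends to
$$1-K\int_1^u\omega G'\,ds=1+K\int_1^u\omega'G\,ds=1+\frac1\rho\int_1^u(u-s)\pi(s)\,ds=\frac u\rho.$$
So $\eta^{(1)}/\eta^*$ comes arbitrarily close to $\rho$. ∎

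## Appendix C: Proof of Theorem 3

We use the following consequence of cylindrical algebraic decomposition [11], [12]. Fix the total number of variables. Then a first-order formula over the reals, built from polynomial inequalities with rational coefficients, can be converted to an equivalent quantifier-free formula. One can also list all sign vectors realized by a finite family of such polynomials. Both operations take time polynomial in the input length and the degrees.

*Step 1: an algebraic model.* Describe an upload by $x=\ln(1+p_eh_e/\sigma^2)\in(0,\bar x_e]$, where $\bar x_e$ corresponds to peak power. With $b_e=O_e\ln2/W$, its duration is $b_e/x$ and its energy is
$$\frac{\sigma^2b_e}{h_e}\sum_{i\ge0}\frac{x^i}{(i+1)!}.$$
Let $\varepsilon'$ be a small constant multiple of $\varepsilon$. Truncate the series at a degree $d\ge6\max_e\bar x_e+\log_2(1/\varepsilon')$ of polynomial size. For $i>d$, the $i$th term is at most $(3x/i)^i\le2^{-i}$. The series is at least 1, so the relative error is at most $\varepsilon'$.

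Round $b_e$, $\bar x_e$ and the download times down to rationals, with relative error at most $\varepsilon'$. Decreasing $x$ by a given factor increases the duration by that factor and lowers the energy. Hence, for each decision, the optimal values of the two models agree within a factor $1+O(\varepsilon')$. Steps 2–4 use the algebraic model.

*Step 2: separating the WDs.* Enumerate the at most $2^r$ decisions for the joint tasks. Discard any that cannot be extended to a one-climb solution, and fix one of the others. Let $\mathbf t$ list proposed start times for the joint tasks.

WD $j$ starts each of its joint tasks $v$ at time $t_v$. It starts every other node as soon as the chain input arrives. Call its decision and allocation *admissible for* $\mathbf t$ if two conditions hold:

- the chain input of each of its joint tasks $v$ arrives by $t_v$;
- each message that it sends to a joint task $v$ arrives by $t_v$.

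Its *cost* is its weighted energy plus its weighted exit time. Admissibility and cost depend only on $\mathbf t$ and the WD's own variables.

Every solution is admissible for its own start times, and its costs then sum to its ETC. Conversely, admissible choices for a common $\mathbf t$ respect all arcs. They form a solution whose ETC is at most the sum of their costs.

*Step 3: few variables per WD.* A WD has at most $2r$ tasks that send or receive messages. These tasks, taken singly, and the remaining runs of tasks form at most $4r+1$ groups. The timing depends only on each group's total duration. By convexity, the local tasks of a group may share one frequency.

A one-climb decision has at most one chain upload and $r$ message uploads. Thus at most $5r+2$ variables suffice. Admissibility consists of $O(r)$ inequalities, and the cost is a rational function of degree $O(d+r)$ with positive denominator.

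*Step 4: the candidate list.* For one-climb decisions $\mathbf a_j,\mathbf a_j'$ consistent with the fixed joint-task decisions, write $\mathbf a_j\preceq_{\mathbf t}\mathbf a_j'$ if every admissible allocation for $\mathbf a_j'$ is matched by an admissible allocation for $\mathbf a_j$ of no greater cost. This is a total preorder, because the sets of achievable cost bounds are upward closed in $\mathbb R$ and hence nested.

The relation is expressed by a first-order formula in $O(r)$ variables. Eliminate its quantifiers for every WD and every pair of decisions. List all sign vectors of the resulting polynomials in $\mathbf t$. Each sign vector determines all the preorders, and we select a minimal decision for each WD. This gives polynomially many candidate decisions in polynomial time.

Consider any one-climb solution, with start times $\mathbf t$. By Step 2, the candidate for its joint-task decisions and the sign vector of $\mathbf t$ has an allocation of no greater ETC. So the list contains a best one-climb decision of the algebraic model.

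Finally, apply Proposition 3.1 with accuracy $\varepsilon'$ to each candidate in the original model. The best result has ETC at most $(1+O(\varepsilon'))\eta^{(1)}$. ∎

## Appendix D: Proof of Theorem 4

Choose units with $f_c=1$. In case (i), put $\lambda=\beta_2^T$. In case (ii), put $\lambda=\Lambda$ and let WD 2 attain the maximum. Write $b=\beta_2^E\kappa$.

By (1), the hypothesis $F_2(\lambda)>1$ says that $\lambda\omega(z)>b$ for some $z\le f_{peak}$. Hence $f_{peak}>1$ and $\lambda>\lambda_0:=bK$.

Take a Subset Sum instance with positive integers $L_1,\dots,L_n$ of sum $L$ and an integer target $1\le x_0\le L$. Put $y_0=1/\zeta$ and $D=L-x_0+x_0y_0$.

WD 2 has tasks of workloads $L_1,\dots,L_n,0$. WD 1 has a task of workload $D$, which sends a pinning message to the last task of WD 2. In case (ii), give every WD other than WD 2 a final task of workload 0, which receives an empty message from the last task of WD 2. All chain arcs are empty.

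Consider a solution with no prohibitive transmission, and let $x$ be the local workload of WD 2. By convexity, using a common time $y\ge1/f_{peak}$ per local cycle does not increase the ETC. The first $n$ tasks then take time $\tau=L-x+xy$, and
$$\eta=C+\lambda\max\{D,\tau\}+bxy^{-2}.$$
Here $C=\beta_1^TD$ in case (i) and $C=0$ in case (ii). Define
$$\phi(y)=by^{-2}+\lambda_0(y-1),\qquad \eta_0=C+(\lambda-\lambda_0)D+\lambda_0L.$$
Then
$$\eta-\eta_0=(\lambda-\lambda_0)(\tau-D)^++\lambda_0(D-\tau)^++x\phi(y).\tag{8}$$
Since $\omega(1/y)\le1/K$, we have $\phi\ge0$ on the feasible range, and $\phi(y_0)=0$. Thus $x=x_0$ and $y=y_0$ give $\eta=\eta_0$.

Suppose $x\ne x_0$. Then $|x-x_0|\ge1$, and
$$\tau-D=(x_0-x)(1-y_0)+x(y-y_0).$$
So either $|\tau-D|\ge(1-y_0)/2$, or $x\ge1$ and $|y-y_0|\ge\delta:=(1-y_0)/(2L)$. In the second case $\phi(y)\ge3b\delta^2$. Indeed, $\phi$ is convex, is minimized over the feasible range at $y_0$, and has $\phi''\ge6b$ on $(0,1]$.

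Since $\eta_0=O(L)$, equation (8) gives $\eta\ge(1+cL^{-3})\eta_0$ in both cases, for a constant $c\in(0,1)$. Take $\varepsilon=cL^{-3}/2$. If a subset of sum $x_0$ exists, the local tasks of every $(1+\varepsilon)$-optimal solution exhibit one. This proves the hardness claim.

For the number of climbs, take $n=2q$, $L_i=2^{i-1}$ and $x_0=\sum_{i\text{ even}}L_i$. Every optimum keeps exactly the even tasks of WD 2 local, and so has $q+1$ climbs there. ∎

## Appendix E: Proof of Theorem 5

*(a)* Call each possible local computation, edge computation, upload or download an *activity*. Assign to each activity $\alpha$ an affine function $\chi_\alpha(\mathbf a)$:

| Activity | $\chi_\alpha$ |
|---|---|
| local / edge computation of $v$ | $1-a_v$ / $a_v$ |
| upload / download on chain arc $(v,v')$ | $a_{v'}-a_v$ / $a_v-a_{v'}$ |
| upload / download on message $(v,v')$ | $1-a_v$ / $1-a_{v'}$ |

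For binary $\mathbf a$, an activity occurs when $\chi_\alpha=1$, and otherwise $\chi_\alpha\le0$.

Let $\varepsilon'$ be a small constant multiple of $\varepsilon/(M+1)$. Bound the variable durations as in Appendix A, taking $U$ from any fixed decision. Restrict them to geometric grids of ratio $1+\varepsilon'$. Rounding durations up costs a factor of at most $1+\varepsilon'$. Each activity now has polynomially many modes $m$, with durations $\tau_{\alpha m}$ and weighted energies $c_{\alpha m}$. Rational approximation of these numbers costs another factor $1+O(\varepsilon')$.

Relax to $a_v\in[0,1]$, keeping entries and exits at 0. Introduce $z_{\alpha m}\ge0$ with
$$Z_\alpha:=\sum_mz_{\alpha m}\ge\chi_\alpha(\mathbf a).$$
Give activity $\alpha$ duration $\bar\tau_\alpha=\sum_mz_{\alpha m}\tau_{\alpha m}$ and weighted energy $\bar c_\alpha=\sum_mz_{\alpha m}c_{\alpha m}$. The duration of a node or arc is the sum over its activities. With start-time variables, minimizing the ETC is a linear program of value at most $(1+O(\varepsilon'))\eta^*$.

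For each WD, its at most $M$ values $a_v$ leave an open gap of length at least $1/(M+1)$ in $[0,1]$. Offload exactly the tasks above this gap. By the table, every activity that now occurs has $Z_\alpha\ge\chi_\alpha\ge1/(M+1)$.

Run each such activity for time $\bar\tau_\alpha/Z_\alpha$. This is an average of feasible durations, and by convexity its weighted energy is at most $\bar c_\alpha/Z_\alpha$. Every duration and energy is therefore at most $M+1$ times its relaxed value, and so is the ETC. If $f_c\ge F$, filling makes the solution one-climb at no cost.

*(b)* Under the Unique Games Conjecture, for every $k\ge2$ and $\varepsilon>0$, minimum-weight vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within $k-\varepsilon$ [13]. Take $k=M+1$. Let the hypergraph have vertices $1,\dots,N$, weights $c_w\in(0,1]$ and $m\ge1$ hyperedges.

For $\delta\in(0,1)$, put $B=\lceil N/\delta\rceil$ and $d_w=B^w$. Set $W=\sigma^2=1$ and $P_{peak}=\delta/(md_N)$. Let every uplink gain be $1/P_{peak}$, so that the peak uplink rate is 1. All workloads are zero, and we choose any $f_c>f_{peak}$.

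- Vertex $w$ becomes a WD with one task, empty chain arcs, and weights $\beta_w^T=c_w/d_w$ and $\beta_w^E=1-\beta_w^T$.
- Hyperedge $\{w_1<\dots<w_{M+1}\}$ becomes a WD with $M$ tasks, $\beta^E=1$ and $\beta^T=0$. The chain arc into task $i$ carries $d_{w_i}$ bits, and the exit arc is empty. Task $i$ sends an empty message to WD $w_i$. Task $M$ also sends $d_{w_{M+1}}$ bits to WD $w_{M+1}$.

Consider any solution and any hyperedge WD. If its first offloaded task is task $i$, then $T_{w_i}\ge d_{w_i}$. If it offloads nothing, then $T_{w_{M+1}}\ge d_{w_{M+1}}$. Hence $\{w:T_w\ge d_w\}$ is a vertex cover, and its weight is at most the ETC.

Conversely, let $S$ be a vertex cover. Offload the tasks of all vertex WDs. In each hyperedge, choose some $w_i\in S$. Its WD offloads tasks $i,\dots,M$ if $i\le M$, and nothing if $i=M+1$.

This WD makes one nonempty upload, which takes time $d_{w_i}$ at peak power. The upload delays only vertex WDs $w\ge w_i$. Therefore $T_w\le d_w$ for $w\in S$, and $T_w\le d_w/B$ for $w\notin S$. The total energy is at most $\delta$, so the ETC is at most $\sum_{w\in S}c_w+2\delta$.

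Take $\delta$ to be a sufficiently small constant multiple of $\min_wc_w$. All numbers have polynomial bit length. An $(M+1-\varepsilon)$-approximation for (P1) would then give an $(M+1-\varepsilon/2)$-approximation for vertex cover. ∎
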